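# Support Recovery from Noiseless Phaseless Measurements: Two Indices per Quadratic Form

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how few phaseless measurements can identify the support of a $k$-sparse signal in $\mathbb C^p$ with Gaussian non-zero entries, when the measurements are designed freely and read exactly. For ordinary intensities, as for linear measurements, recovering a fraction $1-\alpha^*$ of the support takes $(1-\alpha^*)k$ measurements asymptotically. We show that general quadratic forms, or equivalently sums of intensities, do strictly better. For any growing $k=o(p)$, they recover the support exactly from $0.64k$ measurements, although the signal has $2k-1$ real degrees of freedom up to phase. Conversely, when $\log k=o(\log p)$, no $n$ quadratic forms identify more than $2n+o(k)$ support indices. In this regime the bounds match for every $\alpha^*\ge 1-\frac{1}{2\log 2}\approx0.279$, giving the sharp threshold $(1-\alpha^*)k/2$. The converse rests on a covering theorem for quadratic maps that is uniform in their coefficients.

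## I. Introduction

In phase retrieval, a signal $\beta\in\mathbb C^p$ is seen through intensities $|\langle X,\beta\rangle|^2$. A detector that accumulates several intensities before being read reports their sum, which is a quadratic form $\beta^*A\beta$. The model with arbitrary Hermitian $A$ is known as *generalized phase retrieval* [2]. This paper studies how much one such reading can reveal about the support of a sparse signal.

### A. Sparse Phase Retrieval

Without noise, $4k-2$ generic intensities determine every $k$-sparse signal up to a global phase [3]. Sparse-graph designs recover almost all of the non-zero entries efficiently from $O(k)$ intensities [4], and design by maximizing mutual information is considered in [5]. When the signal itself is wanted, converse bounds come from counting continuous parameters; see Wu and Verdú [6] for a general theory.

The support is a finite object, so this counting does not apply to it. For small $\varepsilon$, the single smooth measurement $\sum_j2^j\tanh(|\beta_j|^2/\varepsilon)$ identifies the support with high probability. Any noiseless converse must therefore use the algebraic form of the measurements.

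### B. Support Recovery

The limits of support recovery from linear measurements were studied by Wainwright [7], and under an approximate recovery criterion by Reeves and Gastpar [8], [9]. Non-linear models with random measurement matrices are treated in [10], [11], and a regularized estimator for quadratic measurements is analyzed in [12].

The closest work to ours is that of Truong and Scarlett [1], who considered intensities with a Gaussian measurement matrix. For Gaussian non-zero entries of fixed total power $c_\beta$, and $\log k=o(\log p)$, their necessary and sufficient numbers of measurements are both of order $k\log(p/k)/\log c_\beta$ for large $c_\beta$. The coefficient of $k\log(p/k)$ vanishes as the signal-to-noise ratio (SNR) grows. This leads to the following question.

> *With unlimited precision and the best possible design, how many support indices can one phaseless measurement identify? In particular, can fewer than $k$ measurements identify the whole support?*

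Bounds based on the capacity of a noisy measurement become vacuous here. Regularity results for polynomial images of Gaussian vectors [13], [14] describe the output law for one support, whereas we need to compare the laws for different supports. We are not aware of an earlier converse for arbitrary quadratic forms that is uniform in the SNR.

### C. Contributions

- We prove that a quadratic measurement identifies at most two support indices asymptotically, and give designs that attain this rate while recovering up to $72\%$ of the support (Theorem 1).
- We show that $0.64k$ quadratic measurements suffice for exact support recovery (Theorem 1).
- As a benchmark, we show that an ordinary intensity identifies exactly one index asymptotically, and that revealing its phase does not help (Theorem 2).

### D. Notation

We write $[p]=\{1,\dots,p\}$. The submatrix of $A$ with rows $P$ and columns $Q$ is $A_{PQ}$, and a single set subscript selects columns. The empty determinant equals one. The norm $\|\cdot\|$ is Euclidean, $\mathrm{vol}$ is Lebesgue measure, and logarithms are natural.

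### E. Structure of the Paper

Section II gives the model and the results, and Section III collects auxiliary lemmas. The two theorems are proved in Sections IV and V. Section VI lists the remaining questions.

## II. Problem Setup and Main Results

### A. Model and Assumptions

The support $S$ is uniform over the $k$-subsets of $[p]$. Given $S$, the entries of $\beta_S$ are i.i.d. $\mathcal{CN}(0,1)$ and the other entries are zero. Throughout, $k\to\infty$ and $k=o(p)$. The decoder observes $\mathbf Y=(Y_1,\dots,Y_n)$, where

$$Y_a=\beta^*A_a\beta. \tag{1}$$

The Hermitian matrices $A_a$ form a *quadratic design*. They are chosen in advance and known to the decoder. An *intensity design* is the special case $Y_a=|(\mathbf X\beta)_a|^2$ with $\mathbf X\in\mathbb C^{n\times p}$. For $\alpha^*\in[0,1)$, the error probability of an estimate $\hat S$ is

$$\mathsf P_{\rm e}(\alpha^*)=\mathbb P\big[\,|S\setminus\hat S|>\alpha^*k\ \text{ or }\ |\hat S\setminus S|>\alpha^*k\,\big].$$

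Thus $\alpha^*=0$ is exact recovery.

At the price of one extra measurement $\|\beta\|^2$, each $A_a$ can be made positive semidefinite by adding a multiple of the identity. Each reading is then a sum of intensities. There is no power constraint, so both theorems also hold with i.i.d. additive noise of any fixed law. For the converse, we reveal the noise to the decoder. For achievability, we scale up the design, since our decoders tolerate small perturbations.

### B. Overview of Main Results

**Quadratic setting.** Our main result involves the constant

$$\gamma=\frac1{4\log2}\approx0.3607 .$$

**Theorem 1.** *Fix $\alpha^*\in[0,1)$ and $\eta>0$. There are quadratic designs and decoders with $\mathsf P_{\rm e}(\alpha^*)\to0$ provided that*

$$n\ge\max\Big\{\frac{1-\alpha^*}2,\ 1-\alpha^*-\gamma\Big\}\,k\,(1+\eta). \tag{2}$$

*Conversely, if $\log k=o(\log p)$, then every quadratic design and decoder has $\mathsf P_{\rm e}(\alpha^*)\to1$ whenever*

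$$n\le\frac{1-\alpha^*}2\,k\,(1-\eta). \tag{3}$$

*If only $k\le p^\theta$ for some $\theta<1$, the same conclusion holds for $n\le ck$, with $c=c(\alpha^*,\theta)>0$.*

*Proof:* See Section IV. ∎

The bounds (2) and (3) match for all $\alpha^*\ge1-2\gamma\approx0.2787$. For smaller $\alpha^*$ we do not determine the threshold. There the bounds differ by a factor of at most $2(1-\gamma)<1.28$.

**Intensity setting.** The second result concerns the measurements of [1], with the matrix now optimized.

**Theorem 2.** *Fix $\alpha^*\in[0,1)$ and $\eta>0$. There are intensity designs and decoders with $\mathsf P_{\rm e}(\alpha^*)\to0$ provided that $n\ge(1-\alpha^*)k(1+\eta)$. Conversely, if $n\le(1-\alpha^*)k(1-\eta)$, then $\mathsf P_{\rm e}(\alpha^*)\to1$ for every $\mathbf X$ and every decoder, even one that observes $\mathbf X\beta$.*

*Proof:* See Section V. ∎

**Comparison to the linear model.** The table shows the limiting values of $n/k$. Summing intensities helps at every distortion level.

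| $\alpha^*$ | 0 | 0.1 | 0.3 | 0.5 |
|---|---|---|---|---|
| Linear or intensity, threshold | 1 | 0.9 | 0.7 | 0.5 |
| Quadratic, achievability | 0.64 | 0.54 | 0.35 | 0.25 |
| Quadratic, converse | 0.5 | 0.45 | 0.35 | 0.25 |

The designs behind (2) have an enormous dynamic range, and we make no claim of practicality. Remark 8 gives a design with coefficients on a single scale that also approaches two indices per measurement as $\alpha^*\to1$.

## III. Auxiliary Results

### A. General Achievability and Converse Bounds

The first lemma is a form of instance optimality in probability [15]. What matters for us is that its constant does not depend on the subspaces.

**Lemma 3.** *Let $E_1,\dots,E_L\subset\mathbb R^d$ be subspaces of dimension less than $n$, with union $E$. Let $\Phi\in\mathbb R^d$, and let $G$ be an $n\times d$ standard Gaussian matrix. For $\delta>0$, there is $K=K(n,L,\delta)$ such that the following holds with probability at least $1-\delta$. For every $y$, any minimizer $\hat\Phi\in E$ of $\|G\hat\Phi-y\|$ satisfies*

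$$\|\hat\Phi-\Phi\|\le K\big(\mathrm{dist}(\Phi,E)+\|y-G\Phi\|\big).$$

*Proof:* The restriction of $G$ to $E_i+\mathbb R\Phi$ is a Gaussian matrix with $n$ rows and at most $n$ columns. Hence, with probability at least $1-\delta$, the singular values of all $L$ restrictions lie in $[1/K_0,K_0]$, where $K_0=K_0(n,L,\delta)$. Comparing $\hat\Phi$ with the point of $E$ nearest to $\Phi$ gives

$$\|\hat\Phi-\Phi\|\le K_0\|G(\hat\Phi-\Phi)\|\le K_0\big(K_0\,\mathrm{dist}(\Phi,E)+2\|y-G\Phi\|\big).\qquad∎$$

In converse proofs we may assume $|\hat S|\le2k$, since larger outputs are always errors. The next lemma is a change of measure.

**Lemma 4.** *Let $V$ have density $f_s$ given $S=s$. For each $t\subset[p]$ with $|t|\le k$, let $q_t\ge0$ have integral at most one. Let $\mathcal G$ be the event that $f_S(V)\le e^Dq_t(V)$ for some $t\subset S$ with $|t|\le r$. Then every estimate $\hat S(V)$ of size at most $2k$ satisfies, for each integer $\ell\ge1$,*

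$$\mathbb P\big[\mathcal G,\ |\hat S\cap S|\ge r+\ell\big]\le e^D4^k\Big(\frac{2k}{p-k}\Big)^{\ell}.$$

*Proof:* The left-hand side is at most

$$e^D\sum_t\int q_t(v)\,\mathbb P\big[t\subset S,\ |\hat S(v)\cap(S\setminus t)|\ge\ell\big]\,dv,$$

where $S$ now has its prior law and $v$ is fixed. Given $t\subset S$, draw the remaining elements of $S$ without replacement. Any $\ell$ specified draws all land in $\hat S(v)$ with probability at most $(2k/(p-k))^\ell$, and there are at most $2^k$ choices of draws. Finally, $\sum_t\mathbb P[t\subset S]=2^k$. ∎

To ensure that densities exist, we will add noise of size $\nu>0$ and prove bounds that do not depend on $\nu$. Such bounds also hold without noise. Indeed, choose compact subsets of the finitely many decision regions that together carry probability at least $1-\delta$, and decode the noisy observation to the nearest one. As $\nu\to0$, this reproduces the original output with probability at least $1-\delta-o(1)$.

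### B. Random Subsets of a Binary Tree

Consider a rooted binary tree whose leaves are indices in $[p]$. We identify a node $u$ with its set of leaves, and denote its children by $u_0,u_1$. Given $S$, we call $u$

- *heavy* if $|S\cap u|\ge2$;
- a *fork* if both children meet $S$;
- a *cherry* if each child contains exactly one element of $S$;
- a *twig* if one child contains exactly one element of $S$ and the other is heavy.

Let $\kappa$ be the number of cherries. If the tree contains $k'\ge2$ elements of $S$, the lowest heavy ancestor of each of them is a cherry or a twig. Hence there are $k'-2\kappa$ twigs.

**Lemma 5.** *For each $q\in(0,1]$, there are trees on $\{1,\dots,\lfloor qp\rfloor\}$ such that $\kappa/k\to q\gamma$ in probability.*

*Proof:* This is a calculation familiar from the analysis of tries [16]; see Appendix A. ∎

### C. Pivoting and Volume Bounds

Let $A$ be a real symmetric $m\times m$ matrix, let $A_{PP}$ be invertible, and put $Q=P^c$. The *principal pivot transform* [17] of $A$ and its associated change of variables are

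$$A^P=\begin{pmatrix}-A_{PP}^{-1}&A_{PP}^{-1}A_{PQ}\\ A_{QP}A_{PP}^{-1}&A_{QQ}-A_{QP}A_{PP}^{-1}A_{PQ}\end{pmatrix},\qquad M=\begin{pmatrix}A_{PP}&A_{PQ}\\0&I\end{pmatrix}^{-1}. \tag{4}$$

The entry $A^P_{ij}$ depends only on the principal submatrix of $A$ on $P\cup\{i,j\}$. It is a polynomial of degree at most $|P|+1$ divided by $\det A_{PP}$. The entry bound below is due to Mehrmann and Poloni [18].

**Lemma 6.** *(i) The derivative of $A\mapsto A^P$ in a symmetric direction $\dot A$ is $M^T\dot AM$.*

*(ii) Let $\tau\ge1$, and let $P$ maximize $\tau^{-|P|}|\det A_{PP}|$. Then all entries of $A^P$ have magnitude at most $2\tau$, and $A$ has at least $|P|$ singular values that are at least $\tau/(2m)$.*

*Proof:* See Appendix B. ∎

**Lemma 7.** *Let $\Psi=(\Psi_1,\dots,\Psi_n)/\Psi_0$, where the $\Psi_i$ are polynomials on $\mathbb R^n$ of degree at most $d$. For every Borel set $E\subset\mathbb R^n$,*

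$$\int_{\{\Psi_0\ne0,\ \Psi\in E\}}|\det\nabla\Psi|\le d^n\,\mathrm{vol}(E).$$

*Proof:* By the area formula, the left-hand side is the integral over $z\in E$ of the number of regular preimages of $z$. Each is a non-singular solution of the $n$ equations $\Psi_i=z_i\Psi_0$. By Bézout's theorem there are at most $d^n$ such solutions. ∎

## IV. Proof of Theorem 1 (Quadratic Designs)

### A. Achievability

The order of magnitude of one quadratic form can name a pair of support indices. The difficulty is to avoid paying for pairs whose members are already known, without using adaptivity. We arrange for such pairs to be absorbed into the low-order digits of other measurements.

Fix a tree from Lemma 5, and *mark* each internal node independently with probability $\mu$. The parameters $q$ and $\mu$ are chosen in Step 5.

*Step 1: Encode pairs in magnitudes.* For each internal node $u$, define the Hermitian form

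$$W_u=\sum_{i\in u_0,\ j\in u_1}\omega^{pi+j}\,\mathrm{Re}(\bar\beta_i\beta_j).$$

It vanishes unless $u$ is a fork. The *leading pair* of a fork is the pair $(i,j)\in(S\cap u_0)\times(S\cap u_1)$ with the largest exponent $pi+j$. The exponents are distinct. Hence, as $\omega\to\infty$, the ratio $\log|W_u+z|/\log\omega$ tends almost surely to this exponent, uniformly in $|z|\le1$.

For each $p$, fix $\omega$ so large that the following holds with probability at least $1-1/k$. Every fork has $|W_u|>2$, and its leading pair can be read from any number within $1$ of $W_u$.

*Step 2: Define the features.* Let $0<\varepsilon\le1/3$. Put $\phi_u=0$ at the leaves, and at internal nodes define

$$\phi_u=W_u+\frac{\phi_{u_0}+\phi_{u_1}}\varepsilon,\qquad\psi_u=\frac{\phi_{u_0}-\phi_{u_1}}\varepsilon. \tag{5}$$

Let $\Phi$ list $\phi_u$ for all internal nodes and $\psi_u$ for the marked ones. We measure $\mathbf Y=G\Phi$, where $G$ is a standard Gaussian matrix with $n$ rows. This is a quadratic design.

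Let $e_u$ and $e'_u$ be the coordinate vectors of $\phi_u$ and $\psi_u$, with $e'_u=0$ if $u$ is unmarked. By (5), we have $\Phi=\sum_uW_uc_u$, where $c_{\rm root}=e_{\rm root}$ and $c_{u_b}=e_{u_b}+\varepsilon^{-1}(c_u+(-1)^be'_u)$ for each internal child $u_b$. Equivalently,

$$c_u=\varepsilon(c_{u_b}-e_{u_b})-(-1)^be'_u. \tag{6}$$

*Step 3: Approximate by a subspace.* Let $E_S$ be the span of the $c_u$ over all cherries and marked twigs, and put $d_u=\mathrm{dist}(c_u,E_S)$.

Every heavy node has $d_u\le2$, by induction from the leaves. A heavy node with no heavy child is a cherry, so $d_u=0$. Otherwise, applying (6) to a heavy child gives $d_u\le3\varepsilon+1\le2$.

Now let $u$ be a fork that is neither a cherry nor a marked twig. If it is an unmarked twig, then $e'_u=0$ and (6) gives $d_u\le3\varepsilon$. Otherwise both children are heavy. Averaging (6) over $b\in\{0,1\}$ then cancels $e'_u$, and again $d_u\le3\varepsilon$. Since only forks contribute to $\Phi$,

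$$\mathrm{dist}(\Phi,E_S)\le3\varepsilon\sum_u|W_u|. \tag{7}$$

*Step 4: Decode.* If $u$ is not heavy then $\phi_u=0$, and if $u$ is a cherry then $\phi_u=W_u$. For any other heavy node, $\phi_u$ is a polynomial in $1/\varepsilon$ of positive degree. Its leading coefficient is the sum of the $W$'s over the deepest forks below $u$, which is almost surely non-zero. So $|\phi_u|\to\infty$ as $\varepsilon\to0$.

Condition on $\beta$ and the marks, and apply Lemma 3 with $\delta=1/k$ to those subspaces $E_s$, $|s|=k$, of dimension less than $n$. There are at most $2^p$ of them, so $K$ does not depend on $\varepsilon$. By (7), we can fix $\varepsilon$ so small that, outside an event of probability $O(1/k)$, two properties hold. All heavy nodes have $|\phi_u|>2$, and $\|\hat\Phi-\Phi\|\le1/2$ whenever $\dim E_S<n$.

The decoder then identifies the heavy nodes as those with $|\hat\phi_u|>1$, and proceeds as follows.

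- A heavy node with no heavy child is a cherry. The decoder reads both of its support indices from $\hat\phi_u$.
- At a marked node with exactly one heavy child $u_b$, (5) gives $W_u=\phi_u-(-1)^b\psi_u$, so $W_u$ is known to within $1$. The decoder can thus tell whether $u$ is a twig. If it is, the leading pair contains the single support index in the other child.

Let $\kappa'$ be the number of marked twigs. Provided that $\kappa+\kappa'<n$, the decoder outputs $2\kappa+\kappa'$ elements of $S$ and nothing else.

*Step 5: Choose the parameters.* By Lemma 5, $\kappa/k\to q\gamma$ and $\kappa'/k\to\mu q(1-2\gamma)$ in probability.

- If $1-\alpha^*<2\gamma$, take $\mu=0$ and let $2q\gamma$ slightly exceed $1-\alpha^*$.
- If $2\gamma\le1-\alpha^*<1$, take $q=1$ and let $2\gamma+\mu(1-2\gamma)$ slightly exceed $1-\alpha^*$.
- If $\alpha^*=0$, take $q=\mu=1$. Then $2\kappa+\kappa'=k$ exactly.

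In each case, (2) ensures that $\kappa+\kappa'<n$ and $2\kappa+\kappa'\ge(1-\alpha^*)k$ with probability tending to one. Some realization of $G$ and the marks does at least as well as the average. ∎

**Remark 8.** Take a random graph on $[p]$ with edge probability $c/k$, let $\Phi$ list $\mathrm{Re}(\bar\beta_i\beta_j)$ over its edges, and measure $G\Phi$. With high probability, the graph induced on $S$ has $(c/2+o(1))k$ edges and $(e^{-c}+o(1))k$ isolated vertices. Lemma 3, applied to coordinate subspaces, recovers $\Phi$ exactly. For $\alpha^*>0$, this design therefore succeeds with $n\ge\frac k2\log(1/\alpha^*)(1+\eta)$.

### B. Converse

We may assume that $1\le n\le k$ and $k\ge2$. Put $m=2k+n$.

*Step 1: Pass to real coordinates.* For $t\subset[p]$, let $\mathcal I(t)$ consist of $2|t|$ labels for the real and imaginary parts of $\sqrt2\beta_t$, together with $n$ extra labels $o_1,\dots,o_n$. Add the noise $\nu x_{o_a}^2$ to $Y_a$, where the $x_{o_a}$ are independent standard normals. Given $S=s$, we then have

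$$Y_a=x^TA_ax,\qquad x\sim\mathcal N(0,I_m).$$

From now on, $A_a$ denotes this real symmetric matrix. It is the principal submatrix on $\mathcal I(s)$ of a fixed matrix indexed by $\mathcal I([p])$.

For $\lambda\in\mathbb R^n$, put $A(\lambda)=\sum_a\lambda_aA_a$. Let $N$ be the $n\times m$ matrix with rows $x^TA_a$, and put $J=\sqrt{\det NN^T}$. The Jacobian matrix of $x\mapsto\mathbf Y$ is $2N$, and $A(\lambda)x=N^T\lambda$. The extra coordinates ensure that $J>0$ almost surely.

*Step 2: Introduce a dual variable.* Given $(S,x)$, draw $\Lambda$ uniformly from the ellipsoid

$$\{\lambda:\|A(\lambda)x\|\le1\}.$$

The unit ball of $\mathbb R^n$ has volume at least $m^{-n}$, so the conditional density of $\Lambda$ is at most

$$m^nJ\,\mathbf 1\{\|A(\lambda)x\|\le1\}. \tag{8}$$

We reveal $\Lambda$ to the decoder. Its purpose is that, whatever the design, the density $f_s$ of $(\mathbf Y,\Lambda)$ given $S=s$ satisfies

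$$f_s\le m^{2n}. \tag{9}$$

To see this, note that $J\le\sum_{|I|=n}|\det N_I|$ by the Cauchy–Binet formula. For each $I$, fix the coordinates outside $I$, bound the density of $x_I$ by one, and apply Lemma 7 with $d=2$. This gives $\mathbb E[J\,\mathbf 1\{\mathbf Y\in E\}]\le\binom mn\mathrm{vol}(E)$ for every Borel set $E$. Together with (8), it yields (9).

*Step 3: Cover the observations.* The following proposition is the heart of the converse.

**Proposition 9.** *For each integer $H\ge2$, there is a constant $C_H$ with the following property. For every design, there are sets $\Omega_t\subset\mathbb R^{2n}$, indexed by $t\subset[p]$ with $|t|\le k$, such that $\mathrm{vol}(\Omega_t)\le8^kk^{C_Hn}$ and*

$$\mathbb P\Big[(\mathbf Y,\Lambda)\in\Omega_t\text{ for some }t\subset S\text{ with }|t|\le2n+\frac{45k}H\Big]\ge1-\frac1m-H2^{-m}.$$

*Proof:* See Section IV-C. ∎

*Step 4: Combine the bounds.* Apply Lemma 4 with $V=(\mathbf Y,\Lambda)$, $q_t=8^{-k}k^{-C_Hn}\mathbf 1_{\Omega_t}$ and $\ell=\lceil k/H\rceil$. By (9) and Proposition 9, for $p\ge3k$,

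$$\mathbb P\Big[|\hat S\cap S|\ge2n+\frac{46k}H+1\Big]\le\frac1m+H2^{-m}+32^kk^{C'_Hn}\Big(\frac{2k}{p-k}\Big)^{k/H}, \tag{10}$$

where $C'_H$ depends only on $H$. Success requires $|\hat S\cap S|\ge(1-\alpha^*)k$.

If $\log k=o(\log p)$, the right-hand side of (10) vanishes for each fixed $H$. Taking $46/H<\eta(1-\alpha^*)$ proves the converse under (3).

If $k\le p^\theta$, then $\log(p/k)\ge(1-\theta)\log k$. Take $46/H<(1-\alpha^*)/2$ and

$$c=\min\Big\{\frac{1-\alpha^*}4,\ \frac{1-\theta}{2HC'_H}\Big\}.$$

For $n\le ck$, (10) again shows that the success probability vanishes. ∎

### C. Proof of Proposition 9

**Overview.** Once $\Lambda$ is known, $x$ approximately solves the *linear* system $A(\Lambda)x=0$. We use this system to eliminate a set $P$ of coordinates, as in algorithms for few quadratic equations [19], [20]. This expresses $\mathbf Y$ as a bounded combination of vectors indexed by pairs of coordinates. A basis of $n$ pairs is enough, and it involves at most $2n$ coordinates. The key point is that the basis can be chosen to involve almost all of $P$, so that the elimination costs almost nothing.

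**Defining the sets.** For a set $P$ of labels and a pair $e=(i,j)$ of labels, let

$$v^P_e(\lambda)=\nabla_\lambda\,A(\lambda)^P_{ij}\in\mathbb R^n.$$

By the observation following (4), this function is the same for all supports whose labels include $P\cup\{i,j\}$. For a list $B$ of $n$ pairs, put $\Delta_{P,B}(\lambda)=|\det(v^P_e(\lambda))_{e\in B}|$ and

$$\mathcal D(P,B,R)=\{\lambda:\ \det A(\lambda)_{PP}\ne0,\ \ |A(\lambda)^P_e|\le R\text{ for all }e\in B\}.$$

For $|P|\le m$, Lemma 7 applied to $\lambda\mapsto(A(\lambda)^P_e)_{e\in B}$ gives

$$\int_{\mathcal D(P,B,R)}\Delta_{P,B}(\lambda)\,d\lambda\le\big(2R(m+1)\big)^n. \tag{11}$$

Define the scales $\rho_h=m^{H^h}$ for $0\le h\le H$, and put $R=m^4\rho_H$. Let

$$\Omega(P,B)=\Big\{\Big(\sum_{e\in B}z_ev_e^P(\lambda),\ \lambda\Big):\ \lambda\in\mathcal D(P,B,R),\ z\in[-R,R]^n\Big\}.$$

Its slice at $\lambda$ has volume $(2R)^n\Delta_{P,B}(\lambda)$. Let $\Omega_t$ be the union of the sets $\Omega(P,B)$ that use only labels in $\mathcal I(t)$. By (11),

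$$\mathrm{vol}(\Omega_t)\le2^mm^{2n}(2R)^{2n}(m+1)^n\le8^kk^{C_Hn}.$$

**Defining a typical event.** Fix $S=s$, and use only labels in $\mathcal I(s)$. Let $\sigma_1\ge\dots\ge\sigma_m$ be the singular values of $A(\lambda)$, and put $\pi(\lambda)=\prod_i\max\{1,\sigma_i\}$. Diagonalizing $A(\lambda)$ shows that, for fixed $\lambda$,

$$\mathbb P\big[\|A(\lambda)x\|\le1\big]\le1/\pi(\lambda). \tag{12}$$

For $0\le h<H$, let $P_h(\lambda)$ be the set given by Lemma 6(ii) with $\tau=2m\rho_h$, breaking ties in a fixed order. Put $\Delta_h^*(\lambda)=\max_B\Delta_{P_h(\lambda),B}(\lambda)$. All entries of the corresponding pivot transform have magnitude at most $4m\rho_h\le\rho_h^3$. Summing (11) over $P$ and $B$ therefore gives

$$\int\Delta^*_h(\lambda)\,d\lambda\le2^mm^{2n}\big(2\rho_h^3(m+1)\big)^n\le2^m\rho_h^{7n}.$$

By (8) and (12),

$$\mathbb E\Big[\frac{\Delta_h^*(\Lambda)\,\pi(\Lambda)}J\Big]\le m^n\int\Delta_h^*(\lambda)\,d\lambda\le2^m\rho_h^{8n}.$$

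Markov's inequality now shows that, with probability at least $1-1/m-H2^{-m}$,

$$\|x\|\le m\qquad\text{and}\qquad\Delta_h^*(\Lambda)\,\pi(\Lambda)\le4^m\rho_h^{8n}J\quad\text{for all }h<H. \tag{13}$$

The rest of the proof is deterministic. We assume (13) and $J>0$, and evaluate everything at $\lambda=\Lambda$.

**Eliminating the pivot coordinates.** Choose $h<H$ such that at most $m/H\le3k/H$ singular values lie in $[\rho_h,\rho_{h+1})$. Write $\rho=\rho_h$, so that $\rho_{h+1}=\rho^H$. Also write $P=P_h(\Lambda)$, $\Delta^*=\Delta_h^*(\Lambda)$ and $v_{ij}=v^P_{ij}(\Lambda)$.

With $M$ as in (4), let $g=M^{-1}x$. Then $g_i=(A(\Lambda)x)_i$ for $i\in P$, and $g_i=x_i$ otherwise. Hence $|g_i|\le m$ for all $i$. By Lemma 6(i), the $a$-th coordinate of $v_{ij}$ is $(M^TA_aM)_{ij}$. It follows that

$$\mathbf Y=\sum_{i,j}g_ig_jv_{ij},\qquad\text{and the $i$-th column of $NM$ is }\sum_jg_jv_{ij}. \tag{14}$$

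**Finding an initial basis.** The number $J$ is the norm of the exterior product of the rows of $N=(NM)M^{-1}$. The rows of $M^{-1}$ indexed by $P$ are rows of $A(\Lambda)$, and the others are unit vectors. Thus the exterior product of the rows of $M^{-1}$ indexed by a set $I$ has norm at most $\sigma_1\cdots\sigma_{|I\cap P|}$. Consequently,

$$J\le\sum_{|I|=n}|\det(NM)_I|\ \sigma_1\cdots\sigma_{|I\cap P|}.$$

Expand each determinant by columns using (14). There are at most $m^{2n}$ terms in total, each with a coefficient of magnitude at most $m^n$. So there are a set $I$ and a list $B_0=((i,j_i))_{i\in I}$ such that

$$J\le m^{3n}\,\Delta_{P,B_0}\,\sigma_1\cdots\sigma_r,\qquad r=|I\cap P|.$$

In particular, $\Delta_{P,B_0}>0$. Substituting into (13) gives

$$\frac{\Delta^*}{\Delta_{P,B_0}}\cdot\prod_{i>r}\max\{1,\sigma_i\}\le4^m\rho^{11n}\le\rho^{14k}. \tag{15}$$

Both factors on the left are at least one, so each is at most $\rho^{14k}$.

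**The basis involves most of $P$.** By the bound on the second factor in (15), at most $r+14k/H$ singular values are at least $\rho^H$. By the choice of $h$, at most $r+17k/H$ are at least $\rho$. On the other hand, Lemma 6(ii) shows that at least $|P|$ singular values are at least $\rho$. Therefore

$$|P\setminus I|=|P|-r\le17k/H. \tag{16}$$

**Improving the basis.** We use the exchange procedure for barycentric spanners [21], starting from $B_0$. If some $v_{ij}$ has a coefficient of magnitude greater than $\rho^H$ in the current basis, replace the corresponding pair by $(i,j)$. By Cramer's rule, this multiplies the absolute determinant by more than $\rho^H$. By the bound on the first factor in (15), the procedure stops after at most $14k/H$ exchanges.

Let $B$ be the final list. Every $v_{ij}$ has coefficients of magnitude at most $\rho^H$ in this basis. By (14), the coefficients of $\mathbf Y$ then have magnitude at most $m^4\rho^H\le R$. Also $\Lambda\in\mathcal D(P,B,R)$, since $4m\rho\le R$. Hence $(\mathbf Y,\Lambda)\in\Omega(P,B)$.

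**Counting the indices.** The list $B_0$ uses at most $2n$ labels, including all of $I$. The exchanges add at most $28k/H$ labels, and by (16), $P$ adds at most $17k/H$ more. All of these labels lie in $\mathcal I(t)$ for some $t\subset s$ with $|t|\le2n+45k/H$. For this $t$, we have $\Omega(P,B)\subset\Omega_t$. ∎

## V. Proof of Theorem 2 (Intensity Designs)

### A. Achievability

We discard columns, as in the rate-sharing matrices of [8], and linearize using a strong reference beam, as in holography. Let $Q=\{1,\dots,\lfloor qp\rfloor\}$ with $q=\min\{1,(1-\alpha^*)(1+\eta/2)\}$. With probability tending to one, $(1-\alpha^*)k\le|S\cap Q|\le n-2$.

Put $b=\sum_{j\in[p]}\beta_j$, and let $\Phi_j=\mathrm{Re}(\bar b\beta_j)$ for $j\in Q$. Almost surely, $\Phi$ has support $S\cap Q$. With a real standard Gaussian matrix $G$, measure $Y_n=|b|^2$ and $Y_a=|b+\varepsilon(G\beta_Q)_a|^2$ for $a<n$. Then

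$$\frac{Y_a-Y_n}{2\varepsilon}=(G\Phi)_a+\frac\varepsilon2|(G\beta_Q)_a|^2 .$$

Apply Lemma 3 with $n-1$ rows and $\delta=1/k$ to the coordinate subspaces of dimension at most $n-2$. For fixed $p$, it recovers $\Phi$ with error $O(\varepsilon)$ as $\varepsilon\to0$. For sufficiently small $\varepsilon=\varepsilon(p)$, keeping the entries of magnitude above $\sqrt\varepsilon$ yields $S\cap Q$ with probability tending to one. ∎

### B. Converse

Let $V=\mathbf X\beta+\nu Z$ with $Z\sim\mathcal{CN}(0,I_n)$, and let $q_t$ be the $\mathcal{CN}(0,\Sigma_t)$ density, where $\Sigma_t=\nu^2I+\mathbf X_t\mathbf X_t^*$. Given $S=s$, the density of $V$ is $q_s$. Since

$$\det\Sigma_s=\sum_{t\subset s,\ |t|\le n}\nu^{2(n-|t|)}\det(\mathbf X_t^*\mathbf X_t),$$

some $t_0\subset s$ with $|t_0|\le n$ satisfies $\det\Sigma_s\le2^k\det\Sigma_{t_0}$.

Fix $H\ge1$, and let $t\subset s$ maximize $2^{-H|t|}\det\Sigma_t$. Comparing $t$ with $t_0$ gives $|t|\le n+k/H$. Comparing $t$ with $t\cup\{j\}$ gives $\mathbf X_j^*\Sigma_t^{-1}\mathbf X_j\le2^H$ for each $j\in s\setminus t$. Therefore

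$$\log\frac{q_s(V)}{q_t(V)}\le V^*\Sigma_t^{-1}V,\qquad\mathbb E\big[V^*\Sigma_t^{-1}V\mid S=s\big]\le n+2^Hk .$$

Since $n\le k$, Markov's inequality shows that the event $\mathcal G$ of Lemma 4, with $r=n+k/H$ and $D=k\sqrt{\log(p/k)}$, has probability tending to one. Taking $\ell=\lceil k/H\rceil$ gives

$$\mathbb P\big[|\hat S\cap S|\ge n+2k/H+1\big]\to0.$$

It remains to choose $H$ with $2/H<\eta(1-\alpha^*)$. ∎

## VI. Conclusion

With unlimited precision, an intensity identifies one support index and a quadratic form identifies up to two. Exact support recovery is possible with substantially fewer than $k$ quadratic measurements. We leave open (i) the quadratic threshold for $\alpha^*<1-2\gamma$, (ii) whether the constant in (3) holds for all $k=o(p)$, (iii) the SNR needed to approach these limits, and (iv) the corresponding limits for polynomial measurements of higher degree.

## Appendix A: Proof of Lemma 5 (Number of Cherries)

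For $c>0$, put $c_h=c2^h$ and $\Gamma(c)=\frac14\sum_{h\in\mathbb Z}c_he^{-c_h}$. This function is continuous, and $\int_1^2\Gamma(c)\,dc/c=1/4$. Hence we can fix $c\in[1,2]$ with $\Gamma(c)=\gamma$.

Fix an integer $L\ge1$. Split the indices into *cells* of size $\lfloor c_{-L}\,p/k\rfloor$, and group the cells into *batches* of $2^{2L}$. This leaves $O(p/k)$ indices over, which contain $O(1)$ elements of $S$ on average. Build a complete binary tree on the cells of each batch, and complete the tree arbitrarily below the cells and above the batches.

For $-L<h\le L$, one level of these complete trees has $(1+o(1))qk/c_h$ nodes, each of size $(1+o(1))c_hp/k$. The numbers of support indices in the four children of any two such nodes converge to independent Poisson variables of mean $c_h/2$. Each node is thus a cherry with probability tending to $(c_h/2)^2e^{-c_h}$. By Chebyshev's inequality, the number of cherries at this level, divided by $k$, tends in probability to $qc_he^{-c_h}/4$.

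Any other cherry either has both of its elements in one cell, or has elements that are left over or alone in their batches. The expected number of these cherries is at most $(c_{-L}+e^{-c_L}+o(1))k$. Letting $L\to\infty$ sufficiently slowly proves the lemma. ∎

## Appendix B: Proof of Lemma 6 (Pivoting)

(i) Fix $g\in\mathbb R^m$ and set $x_Q=g_Q$. As a function of $x_P$, the expression $x^TAx-2g_P^Tx_P$ is stationary at $x=Mg$, where it equals $g^TA^Pg$. By stationarity, the derivative of this value in the direction $\dot A$ is $x^T\dot Ax=g^TM^T\dot AMg$. Since $g$ is arbitrary, the claim follows.

(ii) The empty set has value one, so $A_{PP}$ is invertible. Let $T=(A/\tau)^P$. Tucker's identity [17] states that $|\det(A^P)_{II}|=|\det A_{P'P'}|/|\det A_{PP}|$, where $P'$ is the symmetric difference of $P$ and $I$. Applying it to $A/\tau$ and using the maximality of $P$, all principal minors of $T$ have magnitude at most one. The minors of orders one and two give $|T_{ii}|\le1$ and $T_{ij}^2\le2$.

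The $PP$, $PQ$ and $QQ$ blocks of $A^P$ are those of $T$ multiplied by $1/\tau$, $1$ and $\tau$, respectively. This proves the entry bound. It also shows that $A_{PP}^{-1}$ has operator norm at most $2m/\tau$. Hence all $|P|$ singular values of $A_{PP}$ are at least $\tau/(2m)$, and so are the largest $|P|$ singular values of $A$. ∎
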